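# Variable Robustness Control: A Short Proof of the Performance Guarantee for Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A minimax design computed from random scenarios performs better when some scenarios are discarded, and a theorem of Campi and Garatti quantifies the robustness lost in exchange. The theorem applies to costs that are convex in the design variables, when every finite minimax program has a unique solution and the discarded scenarios are violated. Its proof imports the exact feasibility bound of the scenario approach, where most of the difficulty lies. This paper gives a short, self-contained proof with the same assumptions and constants, degenerate problems included. After a small random shift of the costs, a dimension count limits the number of active scenarios. The probability that a new scenario is slack then becomes exactly beta distributed when multiplied by one auxiliary random factor. Support constraints, Helly's theorem and the reduction to fully-supported problems are not needed.**

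***Index Terms*—scenario approach, sampling and discarding, minimax design, active scenarios, beta distribution.**

## I. INTRODUCTION

A designer who faces an uncertain cost $\ell(\theta,\delta)$ can sample $N$ instances of the uncertainty $\delta$ and choose the $\theta\in\mathbb R^d$ that does best against the worst of them. A few unfavorable samples may dictate the outcome, so it is tempting to ignore $k$ of them. The resulting performance level is better, but a new instance is more likely to exceed it.

The Variable Robustness Control (VRC) Algorithm of Campi and Garatti [1] attaches a number $\varepsilon_k$ to each choice of $k$. Theorem 1 of [1] states that, with high confidence, all these numbers bound the corresponding probabilities of violation. It is deduced from the bound for programs without discarding [2], which is the hard part.

The purpose of this paper is to prove the whole result from textbook facts. Besides elementary probability, we use that finite convex functions are locally Lipschitz, that a distribution on $[0,1]$ is determined by its moments, and Fatou's lemma.

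PART I reviews the existing proofs and presents the idea of the new one. PART II states the theorem, and Section IV gives an example. The complete proof is in the Appendix.

## II. PART I – BOUNDING THE VIOLATION: PRINCIPLES

Consider a minimax program with $m$ scenarios, none discarded. The central fact is that its violation probability is stochastically no larger than a $\mathrm{Beta}(d+1,m-d)$ variable.

A scenario is a *support constraint* if its removal changes the solution, and a Helly-type argument shows that there are at most $d+1$ of them [3]. When there are always exactly $d+1$, the problem is *fully-supported* and a moment calculation gives the beta law [2]. Two obstacles remain in general. The support constraints may be fewer than $d+1$, and they may fail to determine the solution, which is called *degeneracy*.

### A. Alternative ways to reach the bound

**The embedding approach**

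Campi and Garatti [2] compare a general problem with a fully-supported one built from ball-solutions. They treat degeneracy by randomly perturbing the constraints and then letting the perturbation vanish ("heating" and "cooling"). The extension to discarded scenarios is in [1], [4], [5].

**The padding approach**

Calafiore [5] completes the support set to a fixed size by ranking the other scenarios. The shortest version we know is his recent treatment of projective boundaries [6]. A double count gives a moment identity [6, Theorem 4.1], and hence a beta law for boundaries of fixed size. For boundaries of bounded size, the observations receive random marks, the boundary is padded, the acceptance set is tightened, and the new scheme is shown to satisfy the axioms again [6, Corollary 4.6].

To reach the theorem of [1] along this route, one must also verify the axioms for support sets [6, Proposition 5.2], bound their size, and remove degeneracy.

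**The duality approach**

For nondegenerate problems, the bound also follows from the wait-and-judge theory of [7], which dualizes an infinite-dimensional moment problem.

### B. Active scenarios and a beta factor

We add an independent random constant to the cost of each scenario, together with a small quadratic term that secures uniqueness. We then work with the *active* scenarios, those attaining the maximum at the solution. They determine the solution, because a local minimum of a convex function is global. Almost surely there are at most $d+1$ of them, because $d+2$ randomly shifted graphs in $\mathbb R^{d+1}$ have no common point.

Let $s$ be their number and $T$ the probability that a new scenario is slack. Write $(a)_j=a(a+1)\cdots(a+j-1)$. A double count gives

$$
\mathbb E\left[T^j\,\frac{(m-d)_j}{(m+1-s)_j}\right]=\frac{(m-d)_j}{(m+1)_j},\qquad j=1,2,\dots \tag{1}
$$

Both fractions are moments of beta distributions. Thus (1) says that $TW$ has the $\mathrm{Beta}(m-d,d+1)$ law for a suitable random factor $W\in[0,1]$. The required comparison is just $T\ge TW$.

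### C. Discussion about the proof

Three ingredients are borrowed, and all are proved again below.

- Perturbing and passing to the limit is the idea of [2].
- The double count is that of [2], in the form of [6, Theorem 4.1]. It has relatives in computational geometry [8].
- The union bound over the discarded sets is that of [1], [4].

What we have not found in earlier proofs is the factor $W$, and the use of active sets with a dimension count. The factor takes the place of the embedding, the padded scheme or the dual problem, so no fully-supported object is constructed. The active sets take the place of support constraints, the Helly-type bound and the verification of nondegeneracy. These removals are the sense in which the proof is simpler.

The perturbation cannot be replaced by the mere fact that $d+1$ scenarios suffice to determine the solution. Calafiore [9] shows that the classical bound can fail for degenerate rules when only such a size bound is known. That paper also reports a result of Zhang and Yang for convex programs whose feasible set has empty interior. We know it only through [9], and our comparison does not cover its proof. Empty interiors do not arise for the minimax programs considered here.

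## III. PART II – BOUNDING THE VIOLATION: THE THEOREM

Let $\Pr$ be a probability on the uncertainty set $\Delta$, and let $\ell:\mathbb R^d\times\Delta\to\mathbb R$ be measurable in $\delta$. The assumptions are those of [1].

*Assumption 1 (convexity):* The map $\theta\mapsto\ell(\theta,\delta)$ is convex for each $\delta\in\Delta$. ⋆

*Assumption 2 (existence and uniqueness):* For each nonempty finite $F\subseteq\Delta$, the function $\max_{\delta\in F}\ell(\cdot,\delta)$ has exactly one minimizer in $\mathbb R^d$. ⋆

The scenarios $\delta^{(1)},\delta^{(2)},\dots$ are independent with law $\Pr$. The symbols $\mathbb P$ and $\mathbb E$ refer to the scenarios and to any auxiliary randomness. Put $[m]=\{1,\dots,m\}$. For a nonempty finite index set $I$, let $\theta_I$ and $\ell_I$ be the minimizer and the minimum of $\max_{i\in I}\ell(\cdot,\delta^{(i)})$.

### A. The VRC Algorithm and its guarantee

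Fix $\beta\in(0,1)$ and integers $N$ and $\bar k\ge0$ with $d+\bar k<N$. In [1], $N$ and $\bar k$ are computed from the user's inputs before sampling, and how this is done does not matter here.

**Procedure for computing $\theta_k^*$ and $\ell_k^*$**

Start from $Z=[N]$ and $(\theta_0^*,\ell_0^*)=(\theta_Z,\ell_Z)$. One pass of the procedure deletes from $Z$ the active scenario whose deletion lowers the optimal value most. It computes the optimal pair $(\hat\theta,\hat\ell)$ of the reduced set, and then resets

$$
Z=\{i\in[N]:\ \ell(\hat\theta,\delta^{(i)})\le\hat\ell\}.
$$

For $k=1,\dots,\bar k$, the output $(\theta_k^*,\ell_k^*)$ is the current pair at the first time that $|Z|\le N-k$. As in [1], the procedure is assumed to terminate with probability one.

We need only the following property: almost surely, for each $k$ there is $G_k\subseteq[N]$ such that

$$
|G_k|=N-k,\qquad(\theta_k^*,\ell_k^*)=(\theta_{G_k},\ell_{G_k}),\qquad \ell(\theta_k^*,\delta^{(i)})>\ell_k^*\ \ \text{for } i\in[N]\setminus G_k. \tag{2}
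$$

To see this, note that the new $Z$ contains the reduced set, and all its members have cost at most $\hat\ell$ at $\hat\theta$. So $(\hat\theta,\hat\ell)$ is optimal for the new $Z$, and $|Z|$ drops by at most one per pass. Take for $G_k$ the set $Z$ at the time of the $k$-th output.

**The guarantee**

*Definition 1 (violation probability):* For $\theta\in\mathbb R^d$ and $h\in\mathbb R$,

$$
V(\theta,h):=\Pr\{\delta\in\Delta:\ \ell(\theta,\delta)>h\}.\qquad\star
$$

For $k=0,\dots,\bar k$, the algorithm returns the solution $\varepsilon_k\in(0,1)$ of

$$
\binom{d+k}{k}\sum_{i=0}^{d+k}\binom Ni\varepsilon_k^i(1-\varepsilon_k)^{N-i}=\frac{\beta}{\bar k+1}. \tag{3}
$$

This equation is solvable exactly when $d+k<N$, so the condition $d+\bar k<N$ is no restriction.

*Theorem 1 (Campi and Garatti [1]):* Let Assumptions 1 and 2 hold. Let the pairs $(\theta_k^*,\ell_k^*)$ satisfy (2) almost surely, as they do when the above procedure terminates almost surely. Then

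$$
\mathbb P\{V(\theta_k^*,\ell_k^*)\le\varepsilon_k\ \text{ for all }k=0,\dots,\bar k\}\ge1-\beta.\qquad\star
$$

Appendix A derives the theorem from the next lemma. The lemma is the bound of [2] for minimax programs, in integrated form, and Appendix B proves it from first principles. Denote the $\mathrm{Beta}(d+1,m-d)$ density by

$$
f_{m,d}(v)=\frac{m!}{d!\,(m-d-1)!}\,v^d(1-v)^{m-d-1}.
$$

*Lemma 1:* Let Assumptions 1 and 2 hold and let $m\ge d+1$. For every nondecreasing, left-continuous $\varphi:[0,1]\to[0,\infty)$,

$$
\mathbb E\,\varphi\big(V(\theta_{[m]},\ell_{[m]})\big)\le\int_0^1\varphi(v)f_{m,d}(v)\,dv.\qquad\star
$$

### B. Further comments

**Generality**

The probability $\Pr$ may have atoms, the costs need not be smooth or strictly convex, and any number of scenarios may be active in the original program. The discarding procedure is never run on perturbed costs, so no stability property is required of it.

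**Measurability**

Being continuous in $\theta$ and measurable in $\delta$, the cost is jointly measurable. Its minimax values over $\mathbb R^d$ and over a compact set $C$ are infima over countable dense subsets, hence measurable. The unique minimizer lies in $C$ exactly when the two values agree, so it is measurable too. The same holds for the perturbed costs of Appendix B.

## IV. AN EXAMPLE

The factor $W$ can be checked by hand in a minimax version of the example in [6, Section 5.3], where no perturbation is needed. Let $d=1$ and $m\ge2$, let $\delta=(\delta_1,\delta_2)$ be uniform on $[0,1]^2$, and take

$$
\ell(\theta,\delta)=\max\{\delta_1-\theta,\ \delta_2+\theta\}.
$$

Let $a$ and $b$ be the largest sampled values of the two coordinates. The solution is $(a-b)/2$, the value is $(a+b)/2$, and a new scenario is slack with probability $T=ab$.

Independently of $(a,b)$, one scenario attains both maxima with probability $1/m$. In that case $s=1$, and we draw $W$ from $\mathrm{Beta}(m-1,1)$. Otherwise $s=2$ and $W=1$. Then

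$$
\mathbb E[(TW)^j]=\frac{m^2}{(m+j)^2}\left[\frac1m\cdot\frac{m-1}{m-1+j}+\frac{m-1}{m}\right]=\frac{(m-1)m}{(m-1+j)(m+j)}.
$$

These are the moments of $\mathrm{Beta}(m-1,2)$, although the problem is not fully-supported.

## APPENDIX

### A. Proof of Theorem 1

Let $B_k$ be the event $V(\theta_k^*,\ell_k^*)>\varepsilon_k$. It suffices to show that $\mathbb P(B_k)\le\beta/(\bar k+1)$ and to sum over $k$.

Write $V_G=V(\theta_G,\ell_G)$. By (2), almost surely on $B_k$ there is a set $G\subseteq[N]$ of size $N-k$ such that $V_G>\varepsilon_k$ and the other $k$ scenarios all violate $(\theta_G,\ell_G)$. For fixed $G$, given the scenarios in $G$, these $k$ violations have probability $V_G^k$. Apply the union bound, and then Lemma 1 with $m=N-k$ and $\varphi(v)=v^k\mathbf 1\{v>\varepsilon_k\}$:

$$
\begin{aligned}
\mathbb P(B_k)&\le\binom Nk\int_{\varepsilon_k}^1v^kf_{N-k,d}(v)\,dv\\
&=\binom{d+k}{k}\int_{\varepsilon_k}^1f_{N,d+k}(v)\,dv\\
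&=\binom{d+k}{k}\sum_{i=0}^{d+k}\binom Ni\varepsilon_k^i(1-\varepsilon_k)^{N-i}=\frac\beta{\bar k+1}.
\end{aligned}
$$

The second line only rearranges factorials. The third holds because $\sum_{i=0}^{d+k}\binom Niv^i(1-v)^{N-i}$ vanishes at $v=1$ and its derivative telescopes to $-f_{N,d+k}(v)$. ⋆

### B. Proof of Lemma 1

**Step 1: shifted costs**

Fix $\eta>0$. Let $u^{(1)},u^{(2)},\dots$ be uniform on $[0,1]$, independent of each other and of the scenarios, and set

$$
g_i(\theta)=\ell(\theta,\delta^{(i)})+\eta\big(\|\theta\|^2+u^{(i)}\big).
$$

For nonempty finite $I$, the function $\max_{i\in I}g_i$ is strongly convex. It therefore has a unique minimizer $\theta_I^\eta$, and we call the minimum $\ell_I^\eta$. The active set

$$
A(I)=\{i\in I:\ g_i(\theta_I^\eta)=\ell_I^\eta\}
$$

has two properties.

*(a) Almost surely, $|A(I)|\le d+1$.*

Condition on the scenarios and fix a set $K\subseteq I$ of $d+2$ indices. If $K\subseteq A(I)$, then $(u^{(i)})_{i\in K}$ lies in the range of the map

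$$
\mathbb R^{d+1}\ni(\theta,h)\ \longmapsto\ \big(h-\ell(\theta,\delta^{(i)})/\eta\big)_{i\in K}\in\mathbb R^{d+2},
$$

as is seen by taking $\theta=\theta_I^\eta$ and $h=\ell_I^\eta/\eta-\|\theta_I^\eta\|^2$. By convexity the map is locally Lipschitz, so its range has Lebesgue measure zero. Indeed, for every $n$ the image of a given cube is covered by $n^{d+1}$ balls of radius $O(1/n)$, whose total volume is $O(1/n)$. Since $(u^{(i)})_{i\in K}$ has a density and there are finitely many sets $K$, (a) follows.

*(b) For $\emptyset\ne J\subseteq I$, we have $A(I)\subseteq J$ if and only if $g_i(\theta_J^\eta)<\ell_J^\eta$ for all $i\in I\setminus J$. In this case $A(I)=A(J)$.*

By continuity, the convex functions $\max_{i\in I}g_i$ and $\max_{i\in J}g_i$ agree near $\theta_I^\eta$ under the first condition, and near $\theta_J^\eta$ under the second. Local minima of convex functions are global, so either condition gives $(\theta_I^\eta,\ell_I^\eta)=(\theta_J^\eta,\ell_J^\eta)$. Both conditions then say that no index of $I\setminus J$ is active at this common pair, and (b) follows.

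**Step 2: the beta factor**

Let $\mathcal F$ be the $\sigma$-field generated by the pairs $(\delta^{(i)},u^{(i)})$, $i\le m$, and put

$$
s=|A([m])|,\qquad T=\mathbb P\big\{g_{m+1}(\theta_{[m]}^\eta)<\ell_{[m]}^\eta\ \big|\ \mathcal F\big\}.
$$

Fix $j\ge1$. Let $s'=|A([m+j])|$, and let $H$ be the event $A([m+j])\subseteq[m]$. We condition $H$ in two ways.

Given $s'$, the set $A([m+j])$ is by symmetry uniform among the subsets of $[m+j]$ of that size. Hence

$$
\mathbb P(H\mid s')=\binom m{s'}\Big/\binom{m+j}{s'}=\frac{(m+1-s')_j}{(m+1)_j},
$$

which is positive because $s'\le d+1\le m$ by (a).

On the other hand, by (b), $H$ occurs exactly when $g_i(\theta_{[m]}^\eta)<\ell_{[m]}^\eta$ for $i=m+1,\dots,m+j$. Thus $\mathbb P(H\mid\mathcal F)=T^j$. Also by (b), $s'=s$ on $H$. Therefore

$$
\frac1{(m+1)_j}=\mathbb E\left[\frac{\mathbf 1_H}{(m+1-s')_j}\right]=\mathbb E\left[\frac{\mathbf 1_H}{(m+1-s)_j}\right]=\mathbb E\left[\frac{T^j}{(m+1-s)_j}\right].
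$$

Multiplying by $(m-d)_j$ gives (1).

Recall that the $j$-th moment of $\mathrm{Beta}(a,b)$ is $(a)_j/(a+b)_j$. This remains true for $b=0$ if $\mathrm{Beta}(a,0)$ denotes the point mass at $1$. Given $\mathcal F$, draw $W$ from $\mathrm{Beta}(m-d,\,d+1-s)$, which (a) permits. Then (1) reads

$$
\mathbb E[(TW)^j]=\frac{(m-d)_j}{(m+1)_j},\qquad j=1,2,\dots
$$

Moments determine a distribution on $[0,1]$, so $TW$ is $\mathrm{Beta}(m-d,d+1)$, and $1-TW$ has density $f_{m,d}$. Since $g_{m+1}\ge\ell(\cdot,\delta^{(m+1)})$, we have

$$
V(\theta_{[m]}^\eta,\ell_{[m]}^\eta)\le1-T\le1-TW.
$$

As $\varphi$ is nondecreasing,

$$
\mathbb E\,\varphi\big(V(\theta_{[m]}^\eta,\ell_{[m]}^\eta)\big)\le\int_0^1\varphi(v)f_{m,d}(v)\,dv. \tag{4}
$$

**Step 3: removing the shift**

Fix the scenarios and the $u^{(i)}$, and let $\eta\to0$. Write $L=\max_{i\le m}\ell(\cdot,\delta^{(i)})$ and $L_\eta=\max_{i\le m}g_i$. Since $L\le L_\eta$,

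$$
\ell_{[m]}\le\ell_{[m]}^\eta\le L_\eta(\theta_{[m]})\le\ell_{[m]}+\eta\big(\|\theta_{[m]}\|^2+1\big),
$$

so $\ell_{[m]}^\eta\to\ell_{[m]}$.

On any sphere of positive radius centered at $\theta_{[m]}$, the minimum of $L$ exceeds $\ell_{[m]}$, by compactness and Assumption 2. For small $\eta$, therefore, $L_\eta$ is larger everywhere on the sphere than at the center. By convexity its minimizer lies inside the sphere. Hence $\theta_{[m]}^\eta\to\theta_{[m]}$.

For each $\delta$, the set $\{(\theta,h):\ell(\theta,\delta)>h\}$ is open, so $V$ is lower semicontinuous by Fatou's lemma. So is $\varphi\circ V$, because $\varphi$ is nondecreasing and left-continuous. A second use of Fatou's lemma, along $\eta=1/n$, gives

$$
\mathbb E\,\varphi\big(V(\theta_{[m]},\ell_{[m]})\big)\le\liminf_{n\to\infty}\mathbb E\,\varphi\big(V(\theta_{[m]}^{1/n},\ell_{[m]}^{1/n})\big).
$$

Together with (4), this proves the lemma. ⋆
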